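# Testing Juntas with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $k$-junta is a function with at most $k$ relevant variables. We show that $O\big(k\log k+\frac{k}{\epsilon\log k}\big)$ queries suffice to distinguish $k$-juntas from functions that are $\epsilon$-far from all $k$-juntas. This improves the $O(k\log k+k/\epsilon)$ bound of Blais (2009) in the same generality: any finite product domain, any finite range, and any product distribution. The new bound is optimal up to a constant factor, simultaneously in $k$ and $\epsilon$.

The tester has two-sided error, which we show to be necessary. For the uniform distribution on the Boolean cube, we prove that the query complexity is $\Theta\big(k\log k+\frac{\kappa}{\epsilon\log\kappa}\big)$, where $\kappa=\max\{2,\,k-\log(1/\epsilon)\}$.

The main new ingredient is a classical substitute for quantum Fourier sampling. It generates small sets of relevant variables by a random walk inside a level set of the function, and we analyze it by comparing Dirichlet forms.

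**Keywords:** Property testing, juntas, random walks, support size

## 1. INTRODUCTION

A model with many inputs is much easier to learn, store and interpret when only a few of the inputs affect its output. Finding those inputs can be expensive, so it is useful to have a cheap way to check first whether a small set of them explains the model at all.

Junta testing formalizes this check. An algorithm may query a function $f$ on inputs of its choice. It must decide whether $f$ depends on at most $k$ variables, or disagrees with every such function on at least an $\epsilon$ fraction of the inputs. The problem is also a standard subroutine in testers for other classes of functions. In this article we determine its query complexity up to a constant factor.

### 1.1 Previous work

Fischer *et al.* [16] showed that $\tilde O(k^2)/\epsilon$ queries suffice, regardless of the number of variables. Blais lowered the bound to $\tilde O(k^{3/2})/\epsilon$ with a non-adaptive tester [6], and then to $O(k\log k+k/\epsilon)$ with an adaptive one [7]. To our knowledge, the only later classical improvement of the last bound is for exponentially small $\epsilon$: Bshouty and Haddad [10] use $O(k2^k+1/\epsilon)$ queries on the uniform Boolean cube. Testers for unknown distributions [9, 22] use at least $k/\epsilon$ queries.

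Chockler and Gutfreund [12] proved a lower bound of $\Omega(k)$, and Sağlam [18] raised it to $\Omega(k\log k)$. This settles the case of constant $\epsilon$, but does not say whether the term $k/\epsilon$ is needed. For non-adaptive testers, Chen *et al.* [11] proved a lower bound of $\tilde\Omega(k^{3/2})/\epsilon$.

The closest work to ours, apart from [7], is that of Bao, Gao, and Yao [5], who determined the *quantum* query complexity of junta testing. They use Fourier sampling to reduce the problem to *union size testing*, a set-valued version of support size testing [15, 19, 20, 21]. They also give an optimal classical algorithm for union size testing from independent samples. This does not yield a classical junta tester, because the samples are produced by quantum queries.

### 1.2 Our results

Our main result reduces the $\epsilon$-dependent term of [7] by a factor of $\log k$.

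**THEOREM 1.1.** *For all $k\ge2$ and $0<\epsilon\le1$, there is an $\epsilon$-tester for $k$-juntas that makes*
$$O\Big(k\log k+\frac{k}{\epsilon\log k}\Big)$$
*queries. This holds for every finite product domain, every finite range, and every product distribution.*

For example, when $\epsilon=1/\log^2k$ the number of queries drops from $O(k\log^2k)$ to $O(k\log k)$. Unlike the tester of [7], ours has two-sided error. The next theorem shows that this is unavoidable, and that Theorem 1.1 cannot be improved further. Here and below, $\epsilon_0>0$ is an absolute constant.

**THEOREM 1.2.** *For all $k\ge 2$ and $0<\epsilon\le\epsilon_0$, there is a finite product domain on which $\epsilon$-testing Boolean-valued $k$-juntas under the uniform distribution requires $\Omega\big(k\log k+\frac{k}{\epsilon\log k}\big)$ queries. With one-sided error it requires $\Omega(k\log k+k/\epsilon)$ queries.*

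On the uniform Boolean cube, the bound of Theorem 1.1 is tight unless $\epsilon$ is exponentially small in $k$. We determine the answer in that range too.

**THEOREM 1.3.** *Let $k\ge2$, $0<\epsilon\le\epsilon_0$, and $\kappa=\max\{2,\,k-\log(1/\epsilon)\}$. For all sufficiently large $n$, the query complexity of $\epsilon$-testing whether $f:\{0,1\}^n\to\{0,1\}$ is a $k$-junta under the uniform distribution is*
$$\Theta\Big(k\log k+\frac{\kappa}{\epsilon\log\kappa}\Big).$$
*The upper bound holds for every $n$ and every finite range.*

### 1.3 Our techniques

A tester that exhibits $k+1$ relevant variables may need $1/\epsilon$ queries for each of them. To do better, we must infer the existence of variables that we never see. The union size test of [5] can do this, given independent random sets of relevant variables that escape every fixed set $K$ of size $k$ with probability $\Omega(\epsilon)$. Binary search between two random inputs does not provide such sets, because the variables in $K$ can mask the others.

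Our main contribution is a sampler that overcomes the masking (Lemma 3.1). With probability proportional to the influence outside $K$, it either finds a variable outside $K$ or finds $L\approx\log k$ variables at once. In the second case the tester is already collecting variables $L$ times faster than the tester of [7]. The sampler does not know $K$, and its expected cost is two queries plus a logarithmic number for each variable it reports.

The sampler runs a random walk inside a level set of the function. Walks of this kind were used for learning DNFs in [1]. Our analysis adapts three standard tools: comparison of Dirichlet forms [13], the energy identity for hitting probabilities, and the reverse Poincaré inequality (see [4]).

The union size test, including the idea of first collecting the frequent variables, is due to [5]. So are the parameter $\kappa$ and the plan of recovering all but $O(\kappa)$ variables first, which they carry out with quantum queries. Our classical recovery procedure is different. Our lower bounds combine known bounds for support size with a sparse version of the addressing construction of [2, 3].

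## 2. PRELIMINARIES

We consider functions $f:\mathcal X_1\times\dots\times\mathcal X_n\to\mathcal Y$, where all sets are finite. The domain carries a product distribution $\Omega=\mu_1\times\dots\times\mu_n$ from which the tester can sample. We discard values of probability zero. For a set $S$ of coordinates, $\bar S$ is its complement, and $x_Sy_{\bar S}$ is the input that agrees with $x$ on $S$ and with $y$ elsewhere. We write $\log$ for the base 2 logarithm.

### 2.1 Juntas

**DEFINITION 2.1 (INFLUENCE).** *The influence of a set $S$ of coordinates is*
$$\mathrm{Inf}_f(S)=\Pr_{x,y\sim\Omega}[f(x)\ne f(y_Sx_{\bar S})].$$
*A coordinate $i$ is relevant if $\mathrm{Inf}_f(\{i\})>0$.*

**DEFINITION 2.2 (JUNTA TESTERS).** *A $k$-junta is a function with at most $k$ relevant coordinates. We call $f$ $\epsilon$-far if $\Pr_{x\sim\Omega}[f(x)\neq g(x)]\ge\epsilon$ for all $k$-juntas $g$. An $\epsilon$-tester accepts $k$-juntas and rejects $\epsilon$-far functions, each with probability at least $2/3$. It has one-sided error if it never rejects a $k$-junta.*

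Let $s=\lceil10^{20}k^9/\epsilon^5\rceil$, and assign each coordinate independently and uniformly to one of $s$ parts. Treating each part as a single coordinate turns $f$ into a function $F$ on a product space with $s$ coordinates. We call $F$ the *block function*. If $f$ is a $k$-junta, then so is $F$.

**LEMMA 2.3 (BLAIS [7, Lemma 3.1]).** *If $f$ is $\epsilon$-far, then with probability at least $5/6$ the block function satisfies $\mathrm{Inf}_F(\bar K)\ge\epsilon/2$ for all $K\subseteq[s]$ with $|K|\le k$.*

By treating the cases $1/\epsilon\le k^2$ and $1/\epsilon>k^2$ separately, we see that
$$k\log s=O(k\log k+1/\epsilon).\tag{1}$$

A pair of inputs is *sensitive* if the inputs differ in exactly one coordinate and have different function values. Consider a path of at most $d$ single-coordinate steps whose endpoints have different values. Binary search finds a sensitive step on it with $\lceil\log d\rceil$ queries [8]. To *search between* $x$ and $y$ means to do this on a path that changes their differing coordinates one at a time.

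A *probe at $J$* draws $x,z\sim\Omega$ and queries $F$ at $x$ and at $y=x_Jz_{\bar J}$. It is a *hit* if $F(x)\ne F(y)$, which has probability $\mathrm{Inf}_F(\bar J)$. After a hit, a search between $x$ and $y$ finds a relevant coordinate outside $J$.

### 2.2 Efron-Stein decomposition

A real function $w$ on a product space has an orthogonal decomposition $w=\sum_Tw^T$, where $w^T$ depends only on the coordinates in $T$ and has mean zero in each of them [14]. For a set $K$ of coordinates, define
$$V_K(w)=\mathbf E\big[\mathrm{Var}(w(x)\mid x_K)\big]=\sum_{T\not\subseteq K}\|w^T\|_2^2 .$$
Then $V_K(w)\le\mathbf E[w^2]$ and $V_K(w+w')\le2V_K(w)+2V_K(w')$.

Let $x\sim\Omega$, and obtain $x'$ by resampling each coordinate outside $K$ independently with probability $p$. This operation multiplies $w^T$ by $(1-p)^{|T\setminus K|}$ in conditional expectation, so
$$\mathbf E\big[(w(x)-w(x'))^2\big]=2\sum_T\big(1-(1-p)^{|T\setminus K|}\big)\|w^T\|_2^2\ \ge\ 2p\,V_K(w).\tag{2}$$

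### 2.3 Noise and random paths

Let $N_\sigma(x)$ be the distribution obtained from $x$ by resampling each coordinate independently with probability $\sigma$.

**DEFINITION 2.4 (RANDOM PATHS).** *Given $x$, draw $\xi\sim\Omega$ and independent uniform times $t_i\in[0,1]$. Let $x(t)$ have $i$th coordinate $\xi_i$ if $t_i\le t$, and $x_i$ otherwise. The $\tau$-path from $x$ is $(x(t))_{0\le t\le\tau}$. For each $i$ with $t_i\le\tau$, it takes a step in direction $i$ at time $t_i$.*

The endpoint $y=x(\tau)$ has distribution $N_\tau(x)$. When $x\sim\Omega$ the path is *reversible*. Indeed, for every $i$ with $t_i\le\tau$, swap $x_i$ with $\xi_i$ and replace $t_i$ by $\tau-t_i$. This reverses the path and preserves the law of the triples $(x_i,\xi_i,t_i)$.

### 2.4 Union size testing

Let $r_0$ be a sufficiently large absolute constant. For $r\ge r_0$, let $L(r)$ be the largest odd integer not exceeding $(\ln r)/8$. We use the following form of the result of Bao, Gao, and Yao. A proof is included in Appendix A.1.

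**PROPOSITION 2.5 (cf. [5, Theorem 3.2]).** *Let $r\ge r_0$ and $0\le b\le r$ be integers, let $L=L(r)$, and let $\delta>0$. Let $S$ be a random subset of a finite set with $|S|\le L$ and $\mathbf E|S|\le\delta L$. There is a procedure* UNIONTEST$(r,b,\delta)$ *that draws a Poisson number of independent copies of $S$, with mean $m=20r/(\delta L)$, and with probability at least $0.99$:*

1. *accepts if at most $b$ elements $i$ have $\Pr[i\in S]>0$, and*
2. *rejects if $\Pr[S\not\subseteq K]\ge\delta$ for every $K$ with $|K|\le b$.*

## 3. MAIN RESULT

### 3.1 The algorithm

The sampler is shown in Figure 1. It first compares two random inputs, and stops at once if their values agree. Otherwise it walks inside the level set of the first input. Every attempt to leave the level set reveals a sensitive pair, and the sampler looks for further relevant coordinates near both ends of that pair.

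> **SAMPLE$(g,L)$**
>
> Parameters: $\sigma=1/(8L)$, $\tau=1/(40L)$. The procedure halts and returns $S$ as soon as $|S|=L$.
>
> **1.** Draw $x,x^\circ\sim\Omega$. If $g(x)=g(x^\circ)$, return $\emptyset$. Otherwise search between them, and let $S$ consist of the coordinate found.
>
> **2.** Repeat:
> - **2.1.** With probability $\tau$, return $S$.
> - **2.2.** Draw a $\tau$-path from $x$, and query its endpoint $y$.
> - **2.3.** If $g(y)=g(x)$, set $x\leftarrow y$.
> - **2.4.** Otherwise, use binary search to find a sensitive step $(v,v')$ of the path. Add its direction to $S$. Run EXPAND$(v)$ and EXPAND$(v')$.
>
> **EXPAND$(v)$**
>
> Repeat $16L$ times: draw $z\sim N_\sigma(v)$. If $z_S=v_S$ and $g(z)\ne g(v)$, search between $v$ and $z$ and add the coordinate found to $S$.

**Figure 1: The sampler.**

For $J\subseteq[s]$, the procedure DRAW$(J)$ draws a fresh random assignment $x_J$ and runs SAMPLE on the restriction $F(x_J,\cdot)$. Its output is disjoint from $J$.

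The test in Figure 2 checks whether $F$ has at most $r$ relevant coordinates outside a given set $J_0$. It collects coordinates until the samples are small on average, and then applies the union size test.

> **RESIDUALTEST$(F,J_0,r,\eta)$**
>
> Parameters (for $r\ge r_0$): $L=L(r)$, $\delta=\eta/288$, $M=\lceil200r/(\delta L)\rceil$.
>
> Initialize $J\leftarrow J_0$. **Reject** as soon as $|J\setminus J_0|>r$.
>
> **1.** If $r<r_0$, make $\lceil10(r+1)/\eta\rceil$ probes at $J$, adding a new relevant coordinate to $J$ after each hit. Then **accept**.
>
> **2.** Choose $T$ uniformly from $\{0,\dots,M-1\}$. Repeat $T$ times: $J\leftarrow J\cup{}$DRAW$(J)$.
>
> **3.** Keeping $J$ fixed, run UNIONTEST$(r,\ r-|J\setminus J_0|,\ \delta)$ on samples from DRAW$(J)$, and return its answer.

**Figure 2: The test for the number of remaining relevant coordinates.**

### 3.2 Main lemma

Everything we need from the sampler is contained in the following lemma, which is proved in Section 4.

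**LEMMA 3.1.** *Let $g$ be a function on a product space with $d$ coordinates, let $L\ge1$ be an integer, and let $S$ be the output of* SAMPLE$(g,L)$.

*(a) The set $S$ consists of at most $L$ relevant coordinates of $g$.*

*(b) The expected number of queries is at most $2+O(L+\log d)\cdot\mathbf E|S|$.*

*(c) For every $K\subseteq[d]$,*
$$\Pr\big[S\not\subseteq K\ \text{ or }\ |S|=L\big]\ \ge\ \frac{\mathrm{Inf}_g(\bar K)}{144}.$$

### 3.3 Proof of Theorem 1.1

**PROPOSITION 3.2.** *Let $r\ge0$ be an integer, $\hat r=r+2$, and $0<\eta\le1$. When it is cut off after a suitable number*
$$O\Big(\hat r\log(\hat rs)+\frac{\hat r}{\eta\log\hat r}\Big)$$
*of queries,* RESIDUALTEST$(F,J_0,r,\eta)$ *with probability at least $0.9$:*

1. *accepts if $F$ has at most $r$ relevant coordinates outside $J_0$, and*
2. *rejects if $\mathrm{Inf}_F([s]\setminus(J_0\cup K))\ge\eta$ for every $K$ with $|K|\le r$.*

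PROOF. Suppose that $r<r_0$, so that the test is the one of [7]. In case 1 it always accepts. In case 2 it needs at most $(r+1)/\eta$ probes in expectation to reject, and Markov's inequality applies. The query bound is immediate.

Now let $r\ge r_0$, and imagine running Step 2 for all $M$ rounds. Let $\rho_t$ be the expected size of DRAW$(J)$, given the set $J$ obtained after $t$ rounds. Put $\rho_t=0$ if the test has already rejected. At most $r+L\le2r$ coordinates are ever added to $J$, so $\sum_{t<M}\mathbf E\rho_t\le2r$. Hence
$$\mathbf E\rho_T\le 2r/M\le\delta L/100,$$
and $\rho_T\le\delta L$ with probability at least $0.99$.

Suppose that this event holds and Step 3 is reached. Let $b=r-|J\setminus J_0|$, and let $S$ be an output of DRAW$(J)$. Then $S$ satisfies the size hypotheses of Proposition 2.5, and $\Pr[|S|=L]\le\delta$.

In case 1, Step 2 never rejects, and at most $b$ coordinates can occur in $S$. In case 2, we average Lemma 3.1(c) over $x_J$. For every $K$ with $|K|\le b$, this gives
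$$\Pr[S\not\subseteq K]\ \ge\ \frac{\mathrm{Inf}_F([s]\setminus(J\cup K))}{144}-\delta\ \ge\ \frac{\eta}{144}-\delta=\delta .$$
In both cases UNIONTEST is correct with probability at least $0.99$.

By Lemma 3.1(b), the expected number of queries on any input is at most
$$2M+2m+O(L+\log s)\cdot\big(2r+m\,\mathbf E\rho_T\big)=O\Big(\frac r{\eta L}+r(L+\log s)\Big).$$
Cutting the test off at 100 times this bound adds at most $0.01$ to the error probability. □

**THEOREM 1.1 (RESTATED).** *For every finite product domain, finite range, and product distribution, $k$-juntas can be $\epsilon$-tested with $O\big(k\log k+\frac k{\epsilon\log k}\big)$ queries.*

PROOF. Form the block function $F$ and run RESIDUALTEST$(F,\emptyset,k,\epsilon/2)$. By Proposition 3.2, a $k$-junta is accepted with probability at least $0.9$. By Lemma 2.3 and Proposition 3.2, an $\epsilon$-far function is rejected with probability at least $5/6-0.1>2/3$. The query bound follows from Proposition 3.2 and (1). □

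## 4. PROOF OF THE MAIN LEMMA

### 4.1 Overview of the proof

Fix $g$, $L$ and $K$.

**DEFINITION 4.1.** *An input $v$ is* stable *if $\Pr_{z\sim N_\sigma(v)}[g(z)\ne g(v)]\le1/4$. A sensitive pair is* tame *if both of its inputs are stable. A path is* clean *if it has no tame step whose direction is in $K$.*

Suppose that the walk tries to leave its level set along a clean path. Whichever sensitive step the binary search finds, either its direction is outside $K$ or one of its ends is unstable. In Section 4.2 we show that an unstable input yields $L$ coordinates, and that few tame pairs meet any one input.

In Section 4.3 we deduce that clean paths alone control the variance of any real function in the coordinates outside $K$. In Section 4.4 we apply this to the probability that the walk makes a clean attempt to leave. Section 4.5 combines these facts and counts the queries.

### 4.2 Stable and unstable inputs

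**PROPOSITION 4.2.** *If $v$ is unstable, then* EXPAND$(v)$ *reaches $|S|=L$ with probability at least $1/2$, whatever the set $S$ is when it starts.*

PROOF. While $|S|<L$, a trial has $z_S\ne v_S$ with probability at most $\sigma L=1/8$. It therefore adds a new coordinate with probability at least $1/4-1/8$. The expected number of trials needed is at most $8L$, and Markov's inequality gives the claim. □

Let $v^{i\to c}$ denote $v$ with its $i$th coordinate set to $c$, and define
$$\gamma_i(v)=\Pr_{c\sim\mu_i}\big[(v,v^{i\to c})\text{ is tame}\big].$$

**PROPOSITION 4.3.** *Every input $v$ satisfies $\sum_i\gamma_i(v)\le1/\sigma$.*

PROOF. We may assume that $v$ is stable, since otherwise the sum is zero. Let $z\sim N_\sigma(v)$ and $B=\mathbf 1[g(z)\ne g(v)]$. Then $\mathbf EB\le1/4$ and $\mathrm{Var}\,B\le3/16$.

Suppose that $(v,v')$ is tame, where $v'=v^{i\to c}$. The law of $z$ given $z_i=c$ is the law $N_\sigma(v')$ conditioned on coordinate $i$ not being resampled. That event has probability $1-\sigma\ge7/8$. Since $v'$ is stable,
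$$\Pr[g(z)\ne g(v')\mid z_i=c]\le\tfrac14\cdot\tfrac87=\tfrac27 .$$
As $g(v')\ne g(v)$, we get $\mathbf E[B\mid z_i=c]\ge5/7$.

The probability that $z_i$ takes such a value $c$ is $\sigma\gamma_i(v)$. Hence
$$\mathrm{Var}\big(\mathbf E[B\mid z_i]\big)\ge\sigma\gamma_i(v)\Big(\frac57-\frac14\Big)^2\ge\frac3{16}\,\sigma\gamma_i(v).$$
The coordinates of $z$ are independent. By orthogonality of the Efron-Stein decomposition under $N_\sigma(v)$, the left-hand sides sum to at most $\mathrm{Var}\,B\le3/16$. □

### 4.3 Clean paths

**PROPOSITION 4.4.** *Fix the start $x$ of a $\tau$-path, and fix $(\xi_j,t_j)$ for all $j\notin K$. Over the choice of $(\xi_i,t_i)_{i\in K}$, the path is clean with probability at least $3/4$.*

PROOF. Let $i\in K$, and let $x^{(i)}(t)$ be $x(t)$ with its $i$th coordinate reset to $x_i$. This process is independent of $(\xi_i,t_i)$. So the path has a tame step in direction $i$ with probability
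$$\int_0^\tau\mathbf E\,\gamma_i\big(x^{(i)}(t)\big)\,dt .$$
For $t\le\tau$, the event $t_i>t$ has probability at least $1-\tau$ and is independent of $x^{(i)}(t)$. On this event $x(t)=x^{(i)}(t)$. Thus $\mathbf E\gamma_i(x^{(i)}(t))\le\mathbf E\gamma_i(x(t))/(1-\tau)$.

We sum over $i\in K$ and apply Proposition 4.3 at $x(t)$. The probability that the path is not clean is at most
$$\frac{\tau}{(1-\tau)\sigma}=\frac1{5(1-\tau)}\le\frac14 .\qquad\square$$

For a real function $w$, define
$$\mathcal E(w)=\mathbf E\big[(w(x)-w(y))^2\cdot\mathbf 1[P\text{ is clean}]\big],$$
where $P$ is a $\tau$-path from $x\sim\Omega$ with endpoint $y$.

**PROPOSITION 4.5.** *Every real function $w$ satisfies $V_K(w)\le(4/\tau)\,\mathcal E(w)$.*

PROOF. We build a second path $P'$ from $P$. For $i\in K$, keep the triple $(x_i,\xi_i,t_i)$. For each $j\notin K$, redraw the triple independently from its conditional distribution given $y_j$. Then $P'$ has the same law as $P$, ends at $y$, and starts at an input $x'$ with $x'_K=x_K$.

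By reversibility, $x_{\bar K}$ and $x'_{\bar K}$ are conditionally independent samples from $N_\tau(y_{\bar K})$. So $(x,x')$ is distributed as in (2), with $p=1-(1-\tau)^2\ge\tau$.

Condition on $x_K$ and on the triples outside $K$ of both paths. This determines $x$ and $x'$, and it leaves the law of $(\xi_i,t_i)_{i\in K}$ unchanged. By Proposition 4.4 and the union bound, both paths are clean with conditional probability at least $1/2$. Therefore
$$\begin{aligned}2\tau V_K(w)&\le\mathbf E\big[(w(x)-w(x'))^2\big]\\&\le2\,\mathbf E\big[(w(x)-w(x'))^2\,\mathbf 1[P,P'\text{ clean}]\big]\\&\le4\,\mathbf E\big[(w(x)-w(y))^2\,\mathbf 1[P\text{ clean}]\big]+4\,\mathbf E\big[(w(x')-w(y))^2\,\mathbf 1[P'\text{ clean}]\big]\\&=8\,\mathcal E(w).\qquad\square\end{aligned}$$

### 4.4 The walk in a level set

Consider the walk in Step 2 of SAMPLE, ignoring the rule that halts it when $|S|=L$. Its trajectory then does not depend on $S$ or on the calls to EXPAND. We say that the walk *succeeds* if at some point it draws a clean path with $g(y)\ne g(x)$.

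Let $A$ be a level set of $g$. For $x\in A$, let $h_A(x)$ be the probability that the walk started at $x$ succeeds. Set $h_A=0$ outside $A$.

**PROPOSITION 4.6.** $V_K(\mathbf 1_A)\le18\,\mathbf E[h_A]$.

PROOF. Write $h=h_A$ and $w=\mathbf 1_A-h$. Let $\pi(x)$ be the probability that a $\tau$-path from $x$ is clean and ends outside $A$. For $x\in A$, conditioning on the first iteration gives
$$h(x)=(1-\tau)\Big(h(x)+\mathbf E_{y\sim N_\tau(x)}\big[\mathbf 1_A(y)(h(y)-h(x))\big]+\pi(x)(1-h(x))\Big).$$
Equivalently,
$$\frac\tau{1-\tau}\,h(x)=\mathbf E_{y\sim N_\tau(x)}\big[\mathbf 1_A(y)(w(x)-w(y))\big]+\pi(x)w(x).$$
Multiply by $w(x)$, which vanishes outside $A$, and average over $x\sim\Omega$. Since $(x,y)$ and $(y,x)$ have the same law,
$$\frac\tau{1-\tau}\,\mathbf E[h(1-h)]=\frac12\,\mathbf E\big[\mathbf 1_A(x)\mathbf 1_A(y)(w(x)-w(y))^2\big]+\mathbf E[\pi w^2].\tag{3}$$

We compare the right-hand side with $\mathcal E(w)$:

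- Paths with both ends in $A$ contribute at most twice the first term.
- Clean paths from $A$ to its complement contribute $\mathbf E[\pi w^2]$.
- Reversal preserves cleanness, so clean paths from the complement to $A$ also contribute $\mathbf E[\pi w^2]$.
- Paths with both ends outside $A$ contribute nothing.

So $\mathcal E(w)$ is at most twice the quantity in (3). By Proposition 4.5 and $\tau\le1/40$,
$$V_K(w)\le\frac8{1-\tau}\,\mathbf E[h(1-h)]\le9\,\mathbf E[h(1-h)].$$
Finally,
$$V_K(\mathbf 1_A)\le2V_K(w)+2V_K(h)\le18\,\mathbf E[h(1-h)]+2\,\mathbf E[h^2]\le18\,\mathbf E[h].\qquad\square$$

### 4.5 Proof of Lemma 3.1

PROOF OF (a). Every coordinate in $S$ is the direction of a sensitive pair, and the procedure halts when $|S|=L$. □

PROOF OF (b). The procedure makes more than two queries only when $S\ne\emptyset$, which has probability at most $\mathbf E|S|$. In that case Step 1 uses $O(\log d)$ further queries, and the walk draws at most $1/\tau=40L$ paths in expectation.

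We next count the executions of Step 2.4. At most $|S|$ of them find a step in a new direction. In each of the others, the path has a step in a direction that was already in $S$ when the path was drawn.

Fix a coordinate $i$. After $i$ enters $S$, at most $1/\tau$ further paths are drawn in expectation. Each has a step in direction $i$ with probability $\tau$, independently of the past. So $i$ accounts for at most $\Pr[i\in S]$ executions of the second kind in expectation. Step 2.4 is thus executed at most $2\,\mathbf E|S|$ times in expectation.

Each execution costs $O(L+\log d)$ queries, apart from the searches inside EXPAND. Each of those searches adds a new coordinate, so they cost $O(|S|\log d)$ in total. □

PROOF OF (c). Let $A_a=g^{-1}(a)$ and $q_a=\Pr[g(x)=a\mid x_K]$. Then
$$\mathrm{Inf}_g(\bar K)=\sum_a\mathbf E[q_a(1-q_a)]=\sum_aV_K(\mathbf 1_{A_a}).$$
Let $a^*$ be a most likely value of $g$. We have
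$$q_{a^*}(1-q_{a^*})=\sum_{a\ne a^*}q_aq_{a^*}\le\sum_{a\ne a^*}q_a(1-q_a),$$
so the values $a\ne a^*$ contribute at least half of $\mathrm{Inf}_g(\bar K)$.

Each value $a\ne a^*$ has probability at most $1/2$. So for $x\in A_a$, Step 1 finds $g(x^\circ)\ne g(x)$ with probability at least $1/2$. By Proposition 4.6, the probability that this happens and the walk succeeds is at least
$$\frac12\sum_{a\ne a^*}\mathbf E[h_{A_a}]\ \ge\ \frac1{36}\sum_{a\ne a^*}V_K(\mathbf 1_{A_a})\ \ge\ \frac{\mathrm{Inf}_g(\bar K)}{72}.$$

Consider the first clean path with $g(y)\ne g(x)$. If the actual procedure halted before this path, then $|S|=L$. Otherwise it finds a sensitive step $(v,v')$ on the path. If the direction of this step is outside $K$, then $S\not\subseteq K$. If the direction is in $K$, the step is not tame, so $v$ or $v'$ is unstable. By Proposition 4.2, the procedure then reaches $|S|=L$ with conditional probability at least $1/2$. This gives the bound $\mathrm{Inf}_g(\bar K)/144$. □

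## 5. THE BOOLEAN CUBE

In this section $\Omega$ is uniform on $\{0,1\}^n$. We prove the upper bound of Theorem 1.3 by first finding $\log(1/\epsilon)$ relevant coordinates with only $O(1/\epsilon)$ probes in total.

> **CUBETEST$(f,k,\epsilon)$**
>
> Form the block function $F$ and set $J\leftarrow\emptyset$. **Reject** as soon as $|J|>k$.
>
> **1.** While $|J|<\log(1/\epsilon)$ and fewer than $3\cdot10^5/\epsilon$ probes have been made, probe at $J$. After a hit $(x,y)$:
> - **1.1.** Search between $x$ and $y$, and add the coordinate found to $J$.
> - **1.2.** Draw $z\sim\Omega$. If $F(x_Jz_{\bar J})\ne F(x)$ or $F(y_Jz_{\bar J})\ne F(y)$, search between one such pair and add the coordinate found to $J$. Repeat this step until $\lceil\log(100k)\rceil$ consecutive trials add nothing.
>
> **2.** If $|J|\ge\log(1/\epsilon)$, return the answer of RESIDUALTEST$(F,J,k-|J|,\epsilon/2)$.
>
> **3.** Otherwise make $\lceil10/\epsilon\rceil$ probes at $J$, and **accept** if and only if none is a hit.

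**Figure 3: The tester for the uniform distribution.**

An execution of Step 1.2 is *good* if the set $J'$ with which it ends satisfies
$$\Pr_z[F(x_{J'}z_{\bar J'})=F(x)]\ge\tfrac12\quad\text{and}\quad\Pr_z[F(y_{J'}z_{\bar J'})=F(y)]\ge\tfrac12 .$$
There is at most one run of trials for each value of $|J|$ in $\{1,\dots,k\}$. If one of the two inequalities fails for the current set, the run adds nothing with probability at most $1/(100k)$. So with probability at least $0.99$, all completed executions are good.

**PROPOSITION 5.1.** *Suppose that the relevant variables of $f$ lie in distinct parts. If a hit at $J$ is followed by a good execution that ends with $J'$, then $\mathrm{Inf}_F(\bar J)\ge2^{-|J'|-1}$.*

PROOF. Let $(x,y)$ be the hit, so that $x_J=y_J$. With probability at least $2^{-|J|}$, a random input $u$ agrees with $x$ on the relevant variables in the parts indexed by $J$. Fix such an assignment $u_J$.

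Each of the two distinct values $F(x)$ and $F(y)$ now has conditional probability at least $\alpha=2^{-|J'\setminus J|-1}$. So no value has conditional probability above $1-\alpha$, and two independent completions of $u_J$ have different values with probability at least $\alpha$. Hence $\mathrm{Inf}_F(\bar J)\ge2^{-|J|}\alpha$. □

PROOF OF THE UPPER BOUND IN THEOREM 1.3. Steps 1 and 3 use $O(1/\epsilon+k\log s)$ queries. In Step 2 we have $k-|J|\le\kappa$. The query bound follows from Proposition 3.2 and (1).

Suppose that $f$ is $\epsilon$-far and that the conclusion of Lemma 2.3 holds. Step 2, if reached, rejects with probability at least $0.9$. Step 3, if reached, rejects with probability at least $1-e^{-5}$. So the overall rejection probability is at least $5/6-0.1>2/3$.

Now let $f$ be a $k$-junta. Its relevant variables lie in distinct parts with probability at least $1-k^2/s\ge0.99$, and we assume that they do. Call $J$ *active* if $|J|<\log(1/\epsilon)$ and $\mathrm{Inf}_F(\bar J)>\epsilon/2000$. Run Step 1 with no limit on the number of probes, but stop once $J$ is inactive before a probe or an execution has not been good.

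Let $J_1\subsetneq\dots\subsetneq J_p$ be the sets at which probes are made. The number of probes at $J_t$ is geometric, so the expected total is $\mathbf E\sum_{t\le p}1/\mathrm{Inf}_F(\bar J_t)$. The sizes $|J_t|$ are distinct integers below $\log(1/\epsilon)$. By Proposition 5.1,
$$\sum_{t\le p}\frac1{\mathrm{Inf}_F(\bar J_t)}\le\sum_{t<p}2^{|J_{t+1}|+1}+\frac{2000}\epsilon\le\frac{2004}\epsilon .$$
By Markov's inequality, this process exceeds the probe limit with probability at most $0.01$.

So with probability at least $0.97$ overall, Step 1 ends with an inactive set. Then either Step 2 is run and accepts with probability at least $0.9$, or Step 3 is run and sees a hit with probability at most $11/2000$. □

## 6. LOWER BOUNDS

We use two known results.

- **Juntas** (Sağlam [18]). For some constant $\epsilon>0$ and all sufficiently large $n$, $\epsilon$-testing $k$-juntas on the uniform cube $\{0,1\}^n$ requires $\Omega(k\log k)$ queries.
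- **Support size** ([19, 21]; in this form, [5, Theorem 1.6]). Let $r$ be sufficiently large, and let $p$ be an unknown distribution on $[2r]$. Call $p$ *spread* if $p([2r]\setminus K)\ge1/64$ whenever $|K|\le r$. Distinguishing distributions of support size at most $r$ from spread ones, with success probability $2/3$, requires $\Omega(r/\log r)$ samples.

By averaging, adding dummy coordinates does not change the distance to the class of $k$-juntas. So lower bounds extend to domains with more coordinates.

We also need the standard bound $\Omega(1/\epsilon)$ for $\epsilon\le1/4$. Let each value of $f:\{0,1\}^n\to\{0,1\}$ be 1 independently with probability $2\epsilon$. There are at most $n^k2^{2^k}$ $k$-juntas, so by a Chernoff bound $f$ is $\epsilon$-far with probability tending to 1 as $n\to\infty$. A $q$-query algorithm distinguishes $f$ from the zero function with advantage at most $2\epsilon q$.

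### 6.1 Sparse addressing functions

Let $\epsilon\le2^{-11}$ and $\beta=256\epsilon\le1/8$. We use an *address space* $U$ of one of two kinds.

- **(I)** $U$ is a single coordinate, $r=k-1$, and $|U|\ge2^r/\epsilon$.
- **(II)** $U=\{0,1\}^{k-r}$, where $r=\lfloor\kappa/2\rfloor$ and $\kappa>2$.

In both cases $U$ consists of $k-r$ coordinates and $\epsilon|U|\ge2^r$.

Given a distribution $p$ on $[2r]$, label the addresses independently. With probability $\beta$, an address $u$ is *occupied* and receives a label $\ell(u)\sim p$. On the uniform domain $U\times\{0,1\}^{2r}$, define
$$f_\ell(u,z)=\begin{cases}z_{\ell(u)}&\text{if $u$ is occupied,}\\0&\text{otherwise.}\end{cases}$$
If at most $r$ distinct labels are used, then $f_\ell$ is a $k$-junta.

**PROPOSITION 6.1.** *If $r$ exceeds an absolute constant and $p$ is spread, then $f_\ell$ is $\epsilon$-far with probability at least $0.99$.*

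PROOF. Consider the following events.

1. For every $K\subseteq[2r]$ with $|K|\le r$, at least $2\epsilon|U|$ addresses have a label outside $K$.
2. The number of occupied addresses is between $\beta|U|/2$ and $2\beta|U|$.
3. In case (II): in each direction $j$, at most $\beta|U|/8$ edges of the cube $U$ have both ends occupied.

By Chernoff bounds, the first event fails with probability at most $4^r\exp(-2^{r-1})$, and the second with probability $\exp(-\Omega(2^r))$. For each $j$, the count in the third event is binomial, with mean $\beta^2|U|/2\le\beta|U|/16$ and variance at most $\beta^2|U|/2$. By Chebyshev's inequality and a union bound, the third event fails with probability at most $128\log|U|/|U|$. So for large $r$, all the events hold with probability at least $0.99$.

Assume that they hold, and let $g$ be a $k$-junta. If $g$ depends on all address coordinates, it depends on at most $r$ bits of $z$. By the first event, it is wrong for half of all $z$ at each of $2\epsilon|U|$ addresses. Its distance from $f_\ell$ is thus at least $\epsilon$.

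Suppose that in case (I) the function $g$ ignores the address. For each $z$, the fraction $\nu(z)$ of addresses with $f_\ell(u,z)=1$ is at most $2\beta\le1/2$. So $g$ is wrong on at least a $\nu(z)$ fraction of the addresses, and $\mathbf E\nu(z)\ge\beta/4\ge\epsilon$.

Suppose that in case (II) the function $g$ ignores address bit $j$. At least $\beta|U|/4$ edges in direction $j$ have exactly one occupied end. On each of them, for half of all $z$, the function $g$ is wrong at one end. Its distance from $f_\ell$ is thus at least $\beta/8\ge\epsilon$. □

### 6.2 Proofs of Theorems 1.2 and 1.3

PROOF. Suppose first that $r$ is large. Given samples from $p$, we simulate a $q$-query tester on $f_\ell$, deciding the status and label of each address when it is first queried. This uses at most $\beta q$ samples in expectation. We abort if more than $100\beta q$ samples are needed.

By Proposition 6.1, the simulation solves the support size problem with probability at least $2/3-0.02$. A constant number of repetitions raises this to $2/3$. Hence
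$$q=\Omega\Big(\frac r{\epsilon\log r}\Big).\tag{4}$$

Next suppose that the tester has one-sided error, and let $p$ be uniform on $[2r]$. As long as at most $r$ occupied addresses have been queried, the answers are consistent with a $k$-junta, obtained by declaring all other addresses unoccupied. So the tester must query more than $r$ occupied addresses with probability at least $0.6$. This gives $\beta q\ge0.6r$, that is,
$$q=\Omega(r/\epsilon).\tag{5}$$

When $r$ or $\kappa$ is bounded by a constant, the corresponding bounds follow from $q=\Omega(1/\epsilon)$.

Theorem 1.2 follows from (4) and (5) in case (I), together with Sağlam's bound, on the domain $U\times\{0,1\}^n$ for large $n$. The lower bound of Theorem 1.3 follows from (4) in case (II) and Sağlam's bound. Its upper bound was proved in Section 5. □

## APPENDIX

## A. ADDITIONAL PROOFS

### A.1 Proof of Proposition 2.5

The argument follows Bao, Gao, and Yao [5], who combine a Fejér polynomial version of the estimator of [21] with the Poisson Poincaré inequality. The case analysis on the $b$th largest marginal appears in [15, 20]. We give the details for our parameters.

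PROOF. *The estimator.* Let $T_L$ be the Chebyshev polynomial of degree $L$, where $L\ge3$ is odd. Define
$$R(\lambda)=\frac{1-T_L(1-\lambda/L)}{L\lambda}=\sum_{j=0}^{L-1}(-1)^jc_j\lambda^j .$$
The identity $T_L^{(j)}(1)=\prod_{i=0}^{j-1}\frac{L^2-i^2}{2i+1}$ gives
$$c_0=1,\qquad\frac{c_{j+1}}{c_j}=\frac{L^2-(j+1)^2}{(2j+3)(j+2)L}.$$
In particular, $0\le j!\,c_j\le L^j/j!\le e^L$.

Set $\phi(j)=1-(-1)^jj!\,c_j$ for $j<L$, and $\phi(j)=1$ for $j\ge L$. Then $\phi(0)=0$ and $|\phi(j+1)-\phi(j)|\le2e^L$. If $N$ is Poisson with mean $\lambda$, then $\mathbf E\phi(N)$ equals $Q(\lambda):=1-e^{-\lambda}R(\lambda)$. We claim that, with $\theta=10/L$,
$$\frac\lambda{\lambda+\theta}\le Q(\lambda)\le1\qquad\text{for all }\lambda\ge0.\tag{6}$$

Since $L$ is odd, $T_L\le1$ on $(-\infty,1]$. So $R\ge0$, which is the upper bound. The lower bound says that $e^{-\lambda}R(\lambda)\le1/(1+L\lambda/10)$, and we check it in two cases.

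- If $L\lambda\le4$, the terms $c_j\lambda^j$ are non-increasing. Using $c_2\le c_1L/15$ and $c_1\ge4L/27$, we get
$$R(\lambda)\le1-c_1\lambda+c_2\lambda^2\le1-\tfrac{11}{15}c_1\lambda\le1-\frac{L\lambda}{10}\le\frac1{1+L\lambda/10}.$$
- If $L\lambda>4$, we use $|T_L(u)|\le1$ for $|u|\le1$ and $|T_L(u)|\le(2|u|)^L$ otherwise. These give $|T_L(1-\lambda/L)|\le e^\lambda$. Hence $e^{-\lambda}R(\lambda)\le2/(L\lambda)\le1/(1+L\lambda/10)$.

*The test.* Let $N_i$ be the number of samples that contain $i$. It is Poisson with mean $\lambda_i=m\Pr[i\in S]$. Let $Z=\sum_i\phi(N_i)$. UNIONTEST rejects if more than $b$ distinct elements are seen or if $Z\ge b+r^{3/4}$, and accepts otherwise.

The Poisson Poincaré inequality [17, Chapter 18] states that $\mathrm{Var}\,Z\le m\,\mathbf E[(Z^+-Z)^2]$, where $Z^+$ is the statistic after one more independent sample is added. Adding a sample $S$ changes $Z$ by at most $2e^L|S|$, and $\mathbf E|S|^2\le\delta L^2$. Thus
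$$\mathrm{Var}\,Z\le4e^{2L}m\delta L^2\le80Lr^{5/4}.$$
By Chebyshev's inequality, $|Z-\mathbf EZ|<r^{3/4}$ with probability at least $0.99$ when $r\ge r_0$.

*Case 1.* At most $b$ elements can be seen, and $\mathbf EZ\le b$ by (6) and $Q(0)=0$. So the test accepts with probability at least $0.99$.

*Case 2.* The ground set has more than $b$ elements. Let $K$ consist of $b$ elements with the largest means $\lambda_i$. Let $\lambda^*$ be the smallest of these means, with $\lambda^*=\infty$ if $b=0$. The hypothesis gives $\sum_{i\notin K}\lambda_i\ge m\delta=2r\theta$.

Suppose that $\lambda^*\ge2\ln r$. Then all of $K$ is seen with probability at least $1-1/r$, and some further element is seen with probability at least $1-e^{-m\delta}$. So the test rejects with probability at least $0.99$.

Suppose instead that $\lambda^*<2\ln r$. Then (6) gives
$$\mathbf EZ\ \ge\ \frac{b\lambda^*+2r\theta}{\lambda^*+\theta}\ \ge\ b+\frac{r\theta}{2\ln r+\theta}\ \ge\ b+2r^{3/4}$$
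for $r\ge r_0$, and again the test rejects with probability at least $0.99$. □
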